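# Projecting the layered graph model for hop-constrained spanning trees: arbitrary facets and lower bounds on the number of combined cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia, Simonetti and Uchoa obtained facets of the directed hop-constrained spanning tree polytope by adding two cuts of a layered graph and projecting the sum into the design space. We study how far this technique can be taken. Fix a hop limit $H\ge3$. On a large enough complete graph, the off-diagonal entries of any nonnegative integer matrix occur as coefficients of a facet obtained by adding and projecting cuts. The technique yields $n^{(1-o(1))n^2}$ facets, out of at most $n^{n^2}$. To match the layered graph bound for all symmetric costs, it must use sums of $n^{\Omega(n^2)}$ cuts, counted with multiplicity. Sums of $O(\varepsilon^{-2}n\log H)$ cuts recover a fraction $1-\varepsilon$ of that bound. For $H\ge7$ the linear dependence on $n$ is necessary: sums of $o(n)$ cuts can lose a factor arbitrarily close to $\lfloor (H-3)/2\rfloor$, even when added to the hop-indexed flow model. The facet constructions extend to diameter-constrained trees with even diameter bound at least 4.

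**Keywords** Hop-constrained trees · Layered graphs · Projection · Facets · Cutting planes

**Mathematics Subject Classification** 90C27 · 90C57 · 52B05

## 1 Introduction

An instance of the hop-constrained minimum spanning tree problem (HMSTP) consists of a graph $G=(V,E)$ with $V=\{0,1,\dots,n\}$, positive edge costs, and a hop limit $H$. One seeks a cheapest spanning tree in which every node is within $H$ edges of the root $0$. The problem is NP-hard already for $H=2$ [6].

Some models for the HMSTP use only one design variable per arc. They rely on the jump inequalities of Dahl [7], whose facet defining members were identified in [8]. Other models add variables, as does the hop-indexed flow model Hop-MCF [12]. Both kinds are surveyed in [9]. Gouveia, Simonetti and Uchoa [14] introduced the model Hop-Cut, which imposes directed Steiner cuts in a layered graph. They asked whether such extended models have equivalents in the design variables. As a step in that direction they added layered cuts and projected the sum. Two cuts gave their facet defining jump-cut inequalities, and $H+1$ cuts gave a circular family that is usually not facet defining.

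In this paper we allow any number of cuts. We call this number, counted with multiplicity, the *order* of the resulting inequality. For fixed $H\ge3$ we prove the following.

- On large complete graphs, the facets obtained contain arbitrary blocks of nonnegative integer coefficients (Theorem 2). There are $n^{(1-o(1))n^2}$ of them, and the constant in the exponent is best possible. Only $n^{O(n)}$ facets are implied by Hop-MCF (Theorem 3).
- Some of these facets need order $n^{\Omega(n^2)}$ (Theorem 4). Any valid design space model that matches the Hop-Cut bound for all symmetric costs needs $n^{(1/2-o(1))n^2}$ inequalities. If written with integers, it needs coefficients of size $n^{\Omega(n^2)}$ (Theorem 7).
- Order $O(\varepsilon^{-2}n\log H)$ gives a fraction $1-\varepsilon$ of the Hop-Cut bound (Theorem 6). For $H\ge7$, Hop-MCF with all inequalities of order $o(n)$ can lose a factor arbitrarily close to $\lfloor (H-3)/2\rfloor$ (Theorem 5).

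Besides [14], the closest work is that of Grötschel and Stephan [15], who derive facets for a single hop-constrained walk by projection, and that of Gouveia, Leitner and Ljubić [13], who give circular-jump facets for the diameter-constrained minimum spanning tree problem (DMSTP). Our facets arise from the interaction of many destinations.

General 0/1 polytopes with superexponentially many facets were found by Bárány and Pór [4]. Later improvements include [10, 11] and the explicit, almost factorial construction of Castillo and Ferroni [5]. Very large facet coefficients follow from a theorem of Alon and Vũ [1]; see [18]. In those results the polytope is chosen for the purpose. Here it is prescribed, and the facets must also follow from a given polynomially solvable relaxation.

Section 2 recalls the models. Section 3 constructs the facets, and Sect. 4 compares linear programming bounds. Section 5 treats the DMSTP and Sect. 6 concludes. Two proofs are given in appendices.

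## 2 The Hop-Cut model and its projection

Let $A$ contain both orientations of every edge, except the arcs entering $0$. A *tree* is a spanning arborescence rooted at $0$ of depth at most $H$. Its incidence vector satisfies

$$\sum_{i:(i,j)\in A}x_{ij}=1,\qquad j\in V\setminus\{0\}.\tag{1}$$

When $G$ is complete, $P(n,H)$ denotes the convex hull of these vectors. Its dimension is $n^2-n$ [8]. Let $P^1(n,H)$ be its face defined by

$$\sum_j x_{0j}=1.\tag{2}$$

The layered graph $G_L$ of [14] has the nodes $0$ and $(i,h)$, for $i\neq0$ and $1\le h\le H$. An arc $(0,j)$ has one copy, from $0$ to $(j,1)$, in layer 1. Any other arc $(i,j)$ has a copy from $(i,h-1)$ to $(j,h)$ in each layer $h=2,\dots,H$. The copy in layer $h$ carries a variable $X^h_{ij}$.

There are also exit arcs from $(i,h)$ to $(i,H)$, for $h<H$. These are free, so we regard them as having unlimited capacity. A *cut for* $t$ is a set $C$ that contains no exit arc and consists of all arcs entering some node set that contains $(t,H)$ but not $0$. Dropping the binary restriction from the model of [14] gives the following relaxation.

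**Model Hop-Cut**

$$\min\ c^{T}x\quad\text{s.t.}\quad X(C)\ge1\ \text{ for all cuts }C,\qquad x_{ij}=\sum_hX^h_{ij}\ \text{ for }(i,j)\in A,\qquad X\ge0.$$

We denote its value by $z_{\rm cut}$ and its projection on $x$ by $Q$. Adding (1) or $x\le1$ can only raise $z_{\rm cut}$, so our facet constructions and negative results also apply to those variants.

The relaxation of Hop-MCF imposes (1) and $x\ge0$. For each $k\ne0$ it also requires a unit flow in $G_L$ from $0$ to the copies of $k$, whose total on the copies of any arc $(i,j)$ is at most $x_{ij}$.

Take cuts $C_1,\dots,C_K$, with repetitions allowed. The *load* of a layered arc is the number of these cuts that contain it. If $a_{ij}$ is the largest load of a copy of $(i,j)$, then

$$a^{T}x\ge K\tag{3}$$

is valid for $Q$. We call (3) a *projected inequality of order* $K$. It is the strongest inequality that the procedure of [14, Sect. 3.1] extracts from the sum of these cuts.

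Consider a labeling $\pi:V\to\{0,\dots,H+1\}$ that vanishes only at the root and has $\pi(t)=H+1$. The node set $\{(i,h):h<\pi(i)\}$ defines a cut for $t$. It contains the layer $h$ copy of $(i,j)$ exactly when

$$\pi(i)<h<\pi(j).\tag{4}$$

When all labels are used, this is a lifted jump inequality of [14].

## 3 New facets in the $x$ space by projection

In this section $G$ is complete and $H\ge3$.

### 3.1 Combining many lifted jump inequalities

A *configuration* partitions $V$ into path nodes $p_0=0,p_1,\dots,p_{H-3}$, a set $S$ of *sources*, and a set $U$ of *relays*. We write $r=p_{H-3}$. A nonempty set $T\subset U$ of *terminals* has positive rational weights $w=(w_t)_{t\in T}$, and we put $w_u=0$ for $u\in U\setminus T$. Each $v\in S\cup U$ has a *profile* $f(v)\in\mathbb Q^T$ with $0\le f(v)\le w$. We require that:

- $f_t(t)=0$ for every terminal $t$;
- each source $s$ has its own *twin* $s'\in U\setminus T$, with $f(s')=f(s)$;
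- some source $\sigma$ has profile $w$;
- some relay $o$, which is neither a terminal nor a twin, has profile $0$.

Put

$$b=\sum_{t\in T}w_t,\qquad d(s,u)=\sum_{t\in T}\max\{0,\,f_t(s)-f_t(u)\}.$$

The *profile inequality* of the configuration is $a^Tx\ge b$, where

$$a_{ij}=\begin{cases}
b & \text{if } i=p_k \text{ and either } j\in U,\ \text{or } j=p_l \text{ with } l\ge k+2,\ \text{or } j\in S \text{ and } i\ne r,\\
b-\sum_t f_t(j) & \text{if } i=r,\ j\in S,\\
\max\{d(i,j),w_j\} & \text{if } i\in S,\ j\in U,\\
f_j(i) & \text{if } i\in U,\ j\in T,\\
0&\text{otherwise.}
\end{cases}\tag{5}$$

**Lemma 1** *A positive multiple of the profile inequality is a projected inequality.*

*Proof* Scale the weights and profiles to integers. For each $t\in T$ and $k=1,\dots,w_t$, define a labeling by $\pi(p_i)=i$, $\pi(t)=H+1$, and, for the remaining sources $s$ and relays $u$,

$$\pi(s)=\begin{cases}H-2&f_t(s)\ge k,\\H-1&f_t(s)<k,\end{cases}\qquad
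\pi(u)=\begin{cases}H-1&f_t(u)\ge k,\\H&f_t(u)<k.\end{cases}$$

This gives $b$ cuts, whose loads we read from (4).

An arc $(p_i,j)$ in the first line of (5) has load $b$ in layer $i+1$. An arc $(r,s)$ is cut only in layer $H-2$, once for each pair $(t,k)$ with $k>f_t(s)$. An arc $(s,u)$ is cut in layer $H-1$ once for each pair with $f_t(u)<k\le f_t(s)$, that is, $d(s,u)$ times. It is cut $w_u$ times in layer $H$. An arc $(u,t)$ from a relay to a terminal is cut only in layer $H$, and $f_t(u)$ times. No other arc is cut. ∎

The sum of cuts can define a facet because many arcs have equal loads in two layers. A *tie* is a pair $(s,v)$ with $s\in S\setminus\{\sigma\}$, $v\in T$ and $d(s,v)=w_v$.

The *main arcs* are the arcs in the second, third and fourth lines of (5), except the arcs $(u,t)$ with $u\in T$ and $f_t(u)=w_t$. Let $F_t=\{f_t(v):v\in S\cup U\}$. The configuration is *rigid* if the following two conditions hold.

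**(R1)** For every main arc $(u,t)$ with $u\in U$, some source $s$ has $f_t(s)=f_t(u)$ and $d(s,u)\ge w_u$.

**(R2)** Suppose that functions $\psi_t:F_t\to\mathbb R$ with $\psi_t(0)=0$ satisfy, for every tie $(s,v)$,

$$\sum_{t:\,f_t(s)>f_t(v)}\bigl[\psi_t(f_t(s))-\psi_t(f_t(v))\bigr]=\psi_v(w_v).\tag{6}$$

Then there is a number $\lambda$ such that $\psi_t(k)=\lambda k$ for all $t\in T$ and $k\in F_t$.

The next theorem is proved in Appendix A.

**Theorem 1** *The profile inequality of a rigid configuration defines a facet of $P(n,H)$ and a facet of $P^1(n,H)$. Every equation satisfied by the first facet is a combination of $a^Tx=b$ and (1). For the second facet, (2) is added to this list.*

In particular, for non-root nodes $i,k,l$, each facet determines the ratios

$$\frac{a_{ij}-a_{kj}}{a_{lj}-a_{kj}}\tag{7}$$

with nonzero denominator.

### 3.2 Facets with prescribed coefficients

**Theorem 2** *Let $N,W$ be positive integers, and let $m_{ij}\in\{0,\dots,W\}$ be given for all distinct $i,j\in\{1,\dots,N\}$. If $H\ge3$ and*

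$$n\ge N+H+7\sqrt{NW}+8W+7,$$

*then some projected inequality $a^Tx\ge b$ defines a facet of $P(n,H)$ and has $a_{ij}=m_{ij}$ for all these $i,j$.*

*Proof* Let $T_0=\{1,\dots,N\}$. Write its elements row by row in a table with $J=\lceil\sqrt{N/W}\rceil$ columns and $I=\lceil N/J\rceil$ nonempty rows. We use the following terminals.

- Each $i\in T_0$ has weight $W$. Its profile is $m_{ij}$ on $j\in T_0\setminus\{i\}$, is $0$ on $i$ and on the terminal $z$ below, and equals $w$ elsewhere.
- Terminals $y$ and $z$ have weights $1$ and $W$. Each has profile $0$ on itself and $w$ elsewhere.
- A *tester* for a set $Z\subseteq T_0\cup\{y,z\}$ is a terminal $v$ with profile $0$ on $Z\cup\{v\}$ and $w$ elsewhere. For each row we take a tester of weight $W$ for the union of that row with $\{y,z\}$.

Besides $\sigma$, we use the following sources. Coordinates that are not mentioned are zero.

- For each column $j$ and integers $k\ge0$, $e\in\{0,1\}$ with $k+e\le W$, the source $s(j,k,e)$ has value $k$ on column $j$, value $e$ on $y$, and value $W-k-e$ on $z$.
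- For $k=0,\dots,W$, the source $s_k$ has value $k$ on $T_0$ and value $W$ on $z$.
- The source $s_*$ agrees with $w$ on the testers.

Including the twins, $o$ and the path, the number of non-root nodes is

$$H+N+I+2J(2W+1)+2W+6\ \le\ H+N+7\sqrt{NW}+8W+7.$$

Any remaining nodes become non-terminal relays with profile $w$.

We check (R1). For a twin use its source, and for a relay with profile $w$ use $\sigma$. For $(o,t)$ use $s_0$ if $t$ is a tester, and $s_*$ otherwise. For a main arc leaving a tester use $s_*$. For a main arc $(i,j)$ within $T_0$ use $s_{m_{ij}}$, whose coordinate $z$ contributes $W$ to $d$. For $(i,z)$ with $i$ in column $j$, use $s(j,W,0)$. No other main arcs leave relays.

For (R2), let $t\in T_0$ lie in column $j$ and let $v$ be the tester of its row. Every pair $(s(j,k,e),v)$ is a tie, and (6) reads

$$\psi_t(k)+\psi_y(e)+\psi_z(W-k-e)=\psi_v(W).$$

Put $\lambda=\psi_y(1)$. Comparing the parameters $(k,1)$ and $(k+1,0)$ gives $\psi_t(k+1)-\psi_t(k)=\lambda$, so $\psi_t(k)=\lambda k$. The parameters $(W,0)$ give $\psi_v(W)=\lambda W$. Then $(k,0)$ gives $\psi_z(W-k)=\lambda(W-k)$.

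The configuration is rigid and has integer data. Lemma 1, Theorem 1 and (5) complete the proof. ∎

If $W=o(N)$ and $H=o(N)$, the prescribed block can contain almost all arcs. This gives a sharp count.

**Theorem 3** *Let $H\ge3$ and $\nu=n-H$.*

1. *As $\nu\to\infty$, projected inequalities define at least $\nu^{(1-o(1))\nu^2}$ facets of $P(n,H)$.*
2. *$P(n,H)$ has at most $n^{n^2}$ facets.*
3. *At most $n^2+n(nH)^{2nH}$ of its facets are implied by the relaxation of Hop-MCF.*

*Proof* For part 1, take $W=\lfloor\nu/\ln^2\nu\rfloor$ and $N=\lfloor\nu-8\nu/\ln\nu\rfloor$. Theorem 2 applies for large $\nu$. The ratio (7) with $k=o$ and $l=\sigma'$ equals $m_{ij}/W$. Hence the $(W+1)^{N(N-1)}$ matrices give different facets.

Part 2 is a volume argument of the kind due to Bárány; see [18, Sect. 2.2]. Eliminate the root arcs by (1). We obtain a full-dimensional 0/1 polytope in dimension $\Delta=n^2-n$. It lies in the simplex $\{x\ge0:\sum x_{ij}\le n\}$, of volume $n^\Delta/\Delta!$. A triangulation using its vertices therefore has at most $n^\Delta$ simplices. Each facet contains a facet of one of them, so there are at most $(\Delta+1)n^\Delta\le n^{n^2}$ facets.

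For part 3, fix a commodity $k$. By duality, its flow exists if and only if $\ell^Tx\ge1$ for all lengths $\ell\in\mathbb R_+^A$ under which every path in $G_L$ from $0$ to a copy of $k$ has length at least 1. Taking distances from the root, truncated at 1, shows that this is equivalent to

$$\sum_{(i,j)\in A}x_{ij}\max\Bigl\{0,\ \max_h\bigl[\varphi(j,h)-\varphi(i,h-1)\bigr]\Bigr\}\ge1$$

for all $[0,1]$-valued potentials $\varphi$ that vanish at the root and equal 1 on the copies of $k$.

Subdivide the cube of potentials by the hyperplanes on which two terms of one maximum agree. On each cell the left-hand side is linear in $\varphi$, so only the vertices of the cells matter. There are at most $(nH)^2$ hyperplanes, including the sides of the cube, and the dimension is at most $nH$. Thus $(nH)^{2nH}$ inequalities per commodity describe the projection of Hop-MCF, together with (1) and $x\ge0$. This projection contains $P(n,H)$ and has the same affine hull. Every facet of $P(n,H)$ that it implies is therefore defined by one of these inequalities. ∎

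### 3.3 Facets with large coefficients

Alon and Vũ [1] proved that the largest absolute value of an entry in the inverse of an invertible $m\times m$ 0/1 matrix is $m^{(1/2+o(1))m}$. We apply one such matrix $m$ times in succession, using only $O(m)$ nodes.

**Theorem 4** *Let $H\ge3$ and let $\nu=n-H$ be sufficiently large. Some projected inequality defines a facet of $P(n,H)$ such that every integer inequality defining this facet has two coefficients differing by at least $\nu^{\nu^2/100}$. In particular, no projected inequality of smaller order defines it.*

*Proof* Put $m=\lfloor\nu/7\rfloor$ and let $\Gamma$ be an extremal matrix of Alon and Vũ. Permute its rows and columns so that $\rho=(\Gamma^{-1})_{11}$ is an entry of $\Gamma^{-1}$ of largest absolute value. Let $g$ be the first column of $\Gamma^{-1}$.

Use the construction of Theorem 2 with $W=2$, $T_0=\{t_0,\dots,t_m\}$ and all prescribed entries equal to 2. Include further testers $v_0,\dots,v_m$, where $v_i$ has weight $|Z_i|$ and tests the set

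$$Z_0=\{t_0,t_1\},\qquad Z_1=\{t_0\}\cup\{t_j:\Gamma_{1j}=1\},\qquad Z_i=\{t_j:\Gamma_{ij}=1\}\quad(i\ge2).$$

For a vector $\eta=(\eta_0,\dots,\eta_m)$, let $s[\eta]$ be a source with profile $1+\eta_j$ on $t_j$ and zero outside $T_0$. Add such sources, with twins, for the zero vector and for

$$\eta^k=\rho^{-k}(-1,g_1,\dots,g_m)\quad(1\le k\le m),\qquad \theta^k=\rho^{-k}(-1,1,0,\dots,0)\quad(1\le k<m).$$

All entries of these vectors lie in $[-1,1]$. The configuration needs $H+6m+O(\sqrt m)\le n$ nodes. Condition (R1) holds by the same check as before.

For (R2), the earlier ties give a $\lambda$ such that $\chi_t(k):=\psi_t(k)-\lambda k$ vanishes at the integer points of $F_t$ for all the earlier terminals. Each pair $(s[0],v_i)$ is a tie, so $\chi_{v_i}=0$ as well.

Put $\zeta^k_j=\chi_{t_j}(1+\eta^k_j)$. Since $\Gamma g$ is the first unit vector, $(s[\eta^k],v_i)$ is a tie for $i=1,\dots,m$. These ties give

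$$(\zeta^k_1,\dots,\zeta^k_m)=-\zeta^k_0\,g.$$

As $g_1=\rho\ne0$, the equality $\zeta^k_1=0$ forces $\zeta^k=0$. Next, $(s[\theta^k],v_0)$ is a tie, with $\theta^k_0=\eta^k_0$ and $\theta^k_1=\eta^{k+1}_1$. It gives $\zeta^k_0+\zeta^{k+1}_1=0$. Finally, $\zeta^1_1=\chi_{t_1}(2)=0$. By induction all $\zeta^k$ vanish, and this covers every remaining profile value. The configuration is rigid.

Consider the arcs into $t_0$ from $o$, from the twin of $s[0]$, and from the twin of $s[\eta^m]$. Their coefficients are $0$, $1$ and $1-\rho^{-m}$. One of the ratios (7) thus has absolute value $|\rho|^m=\nu^{(1/98+o(1))\nu^2}$. In an integer inequality its denominator has absolute value at least 1, which proves the first claim. The second follows because the coefficients of (3) are integers between $0$ and $K$. ∎

For fixed $H$, this coefficient size is optimal up to the constant in the exponent. Indeed, the vertices of $P(n,H)$ have $n$ ones, so Cramer's rule and Hadamard's inequality give every facet an integer description with coefficients at most $(n+1)^{(n^2-n)/2}$ in absolute value.

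## 4 Comparing the model Hop-Cut with its partial projections

We now turn to linear programming bounds. Costs are symmetric, as in the definition of the HMSTP. In Sects. 4.1 and 4.2 the graph need not be complete.

### 4.1 Inequalities of sublinear order

Let $z_K$ be the value of the relaxation of Hop-MCF after adding all projected inequalities of order at most $K$. Always $z_{\rm cut}\le(H-1)z_K$, since giving every copy of $(i,j)$ the capacity $x_{ij}$ satisfies all cuts. The next theorem shows that this is tight up to a constant factor, even for $K$ linear in $n$.

**Theorem 5** *Let $H\ge7$, $\Lambda=\lfloor(H-3)/2\rfloor$ and $\varepsilon>0$. There are $\delta=\delta(H,\varepsilon)>0$ and HMSTP instances with arbitrarily large $n$ such that*

$$z_{\rm cut}\ge(\Lambda-\varepsilon)\,z_K\qquad\text{for all }K\le\delta n.$$

*Proof* We construct a point $x$ that can be distributed over the layers so as to serve any $\delta n$ destinations, although serving all of them is much more expensive. Fix an integer $q\ge\Lambda+2$, put $\mu=\lceil\Lambda/2\rceil$, and let $m$ be large. Note that $H\ge\Lambda+2\mu+2$. We write $[k]=\{1,\dots,k\}$.

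*A set system.* We use a random lift, in the sense of [3], of the lines of a grid. The *elements* are the pairs $\omega=(\kappa,i)\in[q]^\Lambda\times[m]$, and $\kappa_h$ is the $h$th *color* of $\omega$. Choose independent uniform permutations $\phi_{\kappa,h}$ of $[m]$. For each line $\ell$ of $[q]^\Lambda$ in coordinate direction $h$ and each $j\in[m]$, form the *block of type* $h$

$$\{(\kappa,\phi_{\kappa,h}(j)):\kappa\in\ell\}.$$

There are $\Lambda mq^{\Lambda-1}$ blocks, and each element lies in one block of each type. Within a block of type $h$, the $h$th colors are distinct and every other color is constant.

Fix $k\le m/2$ blocks and expose their $qk$ elements in turn. Conditional on the past, each repeats an earlier element with probability at most $k/(m-k)\le2k/m$. The probability that some $k$ blocks cover fewer than $(q-2)k$ elements is thus at most

$$\binom{\Lambda mq^{\Lambda-1}}{k}2^{qk}\Bigl(\frac{2k}{m}\Bigr)^{2k}\le\Bigl(12\,\Lambda q^{\Lambda-1}2^q\,\frac km\Bigr)^k.$$

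For $k\le\delta_0m$, where $\delta_0=1/(36\Lambda q^{\Lambda-1}2^q)$, this is at most $3^{-k}$. We may therefore fix permutations for which none of these events occurs. By Hall's theorem:

$(*)$ Any collection of at most $\delta_0m$ blocks can be assigned pairwise disjoint subsets, each consisting of $q-2$ elements of its block.

*The instance and the point $x$.* Create a *gate* $(h,c)$ for each $h\in[\Lambda]$ and $c\in[q]$. Create nodes $u_\omega,v_\omega$ for each element. For each block $B$, create two *collectors* and a node $t_B$. Put $\xi=1/(q-2)$. Join these nodes by the following internally disjoint paths. The last column gives $x$ in the stated direction; it is zero in the opposite direction.

| Kind | Path | Edges | $x$ |
|---|---|---|---|
| (a) | from $0$ to each gate $(h,c)$ | $h$ | $\xi$ |
| (b) | from gate $(h,c)$ to $u_\omega$, if $\omega$ has $h$th color $c$ | $\mu$ | $\xi$ |
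| (c) | from $u_\omega$ to $v_\omega$ | $1$ | $\xi$ |
| (d) | from $v_\omega$ to each collector of each block containing $\omega$ | $\mu$ | $\xi/2$ |
| (e) | from each collector of a block $B$ of type $h$ to $t_B$ | $H-h-2\mu-1$ | $1/2$ |

So far every node has indegree at most 1 under $x$, with equality at the nodes $t_B$. Join each other non-root node to the root by a new *private path* of $H$ edges. This is the usual way to make a node optional; see, for instance, [16]. Put $x=1$ on the first $H-1$ arcs of the path, and choose the value on its last arc so that (1) holds.

Edges of kind (c) cost 1. The first edge of each path of kind (a) costs $\Lambda mq^{\Lambda-2}$. For the moment all other edges are free. Then

$$c^Tx=mq^{\Lambda-1}\,\frac{q+\Lambda^2}{q-2}.\tag{8}$$

*The Hop-Cut bound.* Let $B$ have type $h$, and consider a simple path of at most $H$ edges from $0$ to $t_B$. It cannot use a private path, so it first reaches a gate, say of type $h'$. It then uses an odd number of paths of kind (b) and an odd number of kind (d). If either number exceeds one, its length is at least $H+h'-h+2\mu>H$. Hence it follows the pattern (a), (b), (c), (d), (e) through an element of $B$. Its length is $H+h'-h$, so $h'\le h$.

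A path in $G_L$ from $0$ to $(t_B,H)$ gives a walk of at most $H$ edges, which contains such a simple path. If $h'=h$, the walk equals that path. Writing $y_{h',B}$ for the variable on the first arc towards the gate of type $h'$ common to all elements of $B$, every Hop-Cut solution therefore satisfies

$$\sum_{\omega\in B}X^{h+\mu+1}_{u_\omega v_\omega}+\sum_{h'<h}y_{h',B}\ge1.$$

Add these inequalities over all blocks. Each copy of an arc of kind (c) occurs at most once, and each root arc occurs at most $\Lambda mq^{\Lambda-2}$ times. Thus

$$z_{\rm cut}\ge\Lambda mq^{\Lambda-1}.\tag{9}$$

*Feasibility of $x$.* Fix at most $\delta_0m$ target nodes. Select each block whose paths of kind (e), including their ends, contain a target. By $(*)$, we can choose a type $\tau(\omega)$ for each element so that every selected block has at least $q-2$ elements of its own type.

We place the whole value of each arc in one layer, using consecutive layers along each path. Private paths and paths of kind (a) start in layer 1. A path of kind (b) from a gate of type $h$ starts in layer $h+1$. The arc $(u_\omega,v_\omega)$ goes in layer $\tau(\omega)+\mu+1$, and the paths of kind (d) follow it immediately. Paths of kind (e) end in layer $H$. Call the result $X$.

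For each target, there is a flow under capacities $X$ that saturates all arcs entering its copies. By (1), this is a unit flow. Private paths can always be saturated. For the other arcs there are three cases.

- A target outside the paths of kind (e) is supplied along a single path through a gate, except that $u_\omega$ is supplied through its $\Lambda$ different gates.
- For a collector of a selected block $B$, send $\xi/2$ through each $\omega\in B$, using its gate of type $\tau(\omega)$. A gate of the type of $B$ is used at most once, and any other gate at most twice.
- For any other node on the paths of kind (e) of $B$, use $q-2$ elements of the type of $B$. They have different gates. Together they deliver $1/2$ to each collector in the correct layer.

So $X$ satisfies every cut for every target. Taking one target shows that $x$ is feasible for Hop-MCF. Taking one target for each cut in a sum shows that $x$ satisfies all projected inequalities of order at most $\delta_0m$.

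For fixed $H$ and $q$ we have $n=\Theta(m)$. The ratio of (9) to (8) exceeds $\Lambda-\varepsilon$ for large $q$. It still does so after the free edges receive a sufficiently small positive cost. ∎

The proof gives more than the statement. The conclusion also holds if each added inequality may combine, with arbitrary nonnegative multipliers, all the cuts for $\delta n$ destinations.

### 4.2 Inequalities of linear order

The matching upper bound on the order uses the sampling method of Althöfer [2] and Lipton and Young [17].

**Theorem 6** *Let $H\ge3$, $0<\varepsilon<1$ and $K\ge4\varepsilon^{-2}n\ln H$. If $x\ge0$ satisfies (1) and all projected inequalities of order $K$, then $x/(1-\varepsilon)\in Q$. In particular, $z_K\ge(1-\varepsilon)z_{\rm cut}$.*

*Proof* Take any probability distribution on cuts. Let $p_{ij}$ be the maximum, over the copies of $(i,j)$, of the probability that the cut contains that copy. By the minimax theorem, the maximum of $\min_CX(C)$ over all $X\ge0$ with $\sum_hX^h_{ij}=x_{ij}$ equals the minimum of $p^Tx$ over all distributions. It suffices to show that $p^Tx\ge1-\varepsilon$.

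Sample $K$ cuts independently and form (3). Put $\theta=\varepsilon/2$. Each load is binomial, so

$$\exp(\theta\,\mathbb E a_{ij})\le\mathbb E\exp(\theta a_{ij})\le H\exp\bigl(Kp_{ij}(e^\theta-1)\bigr).$$

Since $e^\theta-1\le\theta+\theta^2$ and $\sum x_{ij}=n$, we obtain

$$K\le\mathbb E\,a^Tx\le\frac{n\ln H}{\theta}+K(1+\theta)\,p^Tx.$$

Hence $p^Tx\ge(1-\theta)/(1+\theta)\ge1-\varepsilon$. ∎

### 4.3 Matching the bound exactly

The coefficients (5) are not symmetric, so one might hope that symmetric costs admit a much simpler model. The next theorem, proved in Appendix B, rules this out. It allows all valid inequalities, whether projected or not.

**Theorem 7** *Let $G$ be complete, $H\ge3$, and $\nu=n-H$ sufficiently large. Let $\mathcal R$ consist of (1), $x\ge0$ and finitely many inequalities valid for $P(n,H)$. Suppose that the bound of $\mathcal R$ is at least $z_{\rm cut}$ for all positive symmetric costs. Then $\mathcal R$ has at least $\nu^{(1/2-o(1))\nu^2}$ inequalities. If they are written with integers, one of them has two coefficients differing by at least $\nu^{\nu^2/100}$.*

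The theorem also applies to models with undirected edge variables, by substituting $x_{ij}+x_{ji}$ for each edge variable.

## 5 The diameter-constrained spanning tree problem

The DMSTP asks for a cheapest spanning tree on $\{1,\dots,n\}$ whose paths have at most $D$ edges. For even $D$, the model in [14] adds an artificial root joined to exactly one node, the center, and uses the hop limit $D/2+1$. Its integer hull in the design space is $P^1(n,D/2+1)$.

**Corollary 1** *For even $D\ge4$ and $H=D/2+1$, Theorem 2, parts 1 and 2 of Theorem 3, and Theorem 4 hold with $P^1(n,H)$ in place of $P(n,H)$.*

*Proof* Theorem 1 covers $P^1(n,H)$, and adding multiples of (2) does not change the ratios (7). The volume argument applies after an injective projection onto $\dim P^1(n,H)$ coordinates. ∎

## 6 Conclusion

For a fixed hop limit $H\ge3$, adding and projecting layered cuts gives asymptotically as many facets, on a logarithmic scale, as the integer hull has. An exact description of the projection of Hop-Cut is therefore about as large as a description of the NP-hard polytope itself. Approximating the bound is much cheaper, but for fixed $H\ge7$ it still requires linearly many cuts per inequality in the worst case.

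We have not proved this linear lower bound for $3\le H\le6$ or for metric costs. Odd diameters have not been treated, and the constant $1/100$ has not been optimized.

## Appendix A: Proof of Theorem 1

A tree is *tight* if it satisfies $a^Tx=b$. *Moving $j$ to $i$* means replacing the arc entering $j$ by $(i,j)$. We use three kinds of trees.

- For $s\in S$, the tree $Y_1(s)$ consists of the path $p_0,\dots,r,s,s'$, with all other nodes children of $s'$. Its value is $(b-\sum_tf_t(s))+\sum_tf_t(s)=b$.
- Let $u\ne s'$ be a relay with $d(s,u)\ge w_u$. A tree $Y_2(s,u)$ is obtained from $Y_1(s)$ by moving $u$ to $s$, and moving to $u$ every terminal $t\ne u$ with $f_t(u)<f_t(s)$. Terminals $t\neq u$ with $f_t(u)=f_t(s)$ may optionally be moved to $u$ too. The new arc $(s,u)$ costs $d(s,u)$, which is exactly the amount saved on the arcs entering terminals.
- Let $s\ne\sigma$ and $t\in T$, with $d(s,t)\le w_t$. The tree $Y_3(s,t)$ is obtained from $Y_1(\sigma)$ by moving $s$ to $\sigma$ and $t$ to $s$. Here $a_{\sigma s}=0$ and $a_{st}=w_t=a_{\sigma't}$.

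All these trees have depth at most $H$ and are tight. We call them *basic* if every arc they use between two terminals is a main arc. Let $M$ be the set of main arcs.

**Lemma 2** *Let the configuration be rigid. Suppose that $\alpha\in\mathbb R^M$ vanishes on $(r,\sigma)$, on all arcs $(s,s')$ and on all arcs $(o,t)$ with $t\in T$. Suppose also that $\alpha(Y\cap M)=\beta$ for all basic trees $Y$. Then $\alpha=\lambda a$ on $M$ and $\beta=\lambda b$, for some $\lambda$.*

*Proof* Let $(u,t)\in M$ with $u\in U$, and let $s$ satisfy $f_t(s)=f_t(u)$ and $d(s,u)\ge w_u$. Then $\alpha_{ut}=\alpha_{s't}$. This is trivial if $u=s'$, and otherwise follows from the optional move of $t$ in $Y_2(s,u)$.

Taking $u$ to be a twin shows that $\alpha_{s't}$ depends on $s$ only through $f_t(s)$. Denote it by $\psi_t(f_t(s))$. By (R1) and the presence of $\sigma$ and $o$, this defines $\psi_t$ on all of $F_t$. Moreover, $\alpha_{ut}=\psi_t(f_t(u))$ on every main arc leaving a relay, and $\psi_t(0)=\alpha_{ot}=0$.

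If $d(s,u)\ge w_u$, comparing $Y_1(s)$ with $Y_2(s,u)$, without optional moves, gives

$$\alpha_{su}=\sum_{t:\,f_t(s)>f_t(u)}\bigl[\psi_t(f_t(s))-\psi_t(f_t(u))\bigr].\tag{10}$$

When $u$ is a terminal, the term $t=u$ accounts for the removed arc $(s',u)$. Equation (10) also holds for $u=s'$.

If $s\ne\sigma$, $t\in T$ and $d(s,t)\le w_t$, comparing $Y_1(\sigma)$ with $Y_3(s,t)$ gives

$$\alpha_{st}=\psi_t(w_t).\tag{11}$$

For a tie, both equations apply and give (6). By (R2), $\psi_t(k)=\lambda k$. Since $d(\sigma,u)\ge w_u$ for every relay $u$, each arc from $S$ to $U$ is covered by (10) or (11). Hence $\alpha_{su}=\lambda a_{su}$. Finally, $Y_1(\sigma)$ gives $\beta=\lambda b$, and $Y_1(s)$ gives $\alpha_{rs}=\lambda a_{rs}$. ∎

*Proof of Theorem 1* Validity follows from Lemma 1. Moving $o$ to $\sigma$ in $Y_1(\sigma)$ gives a tree of value $2b$ that satisfies (2). So both faces are proper.

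Suppose that $\alpha^Tx=\beta$ for all tight trees satisfying (2). Let $(0,j_1)$ be the root arc of $Y_1(\sigma)$. Adding multiples of (1) and then of (2), we may assume that $\alpha$ vanishes on all arcs leaving $o$, on $(\sigma',o)$ and on $(0,j_1)$. Let $Y_0$ be the tight tree formed by $(0,o)$ and all arcs leaving $o$.

- Let $a_{ij}=0$ with $i,j\notin\{0,o\}$. Moving $j$ to $i$ in $Y_0$ gives a tight tree of depth 3. Hence $\alpha_{ij}=0$.
- Let $u\in U\setminus\{\sigma',o\}$. In $Y_2(\sigma,u)$ the leaf $o$ can be moved from $\sigma'$ to $u$, preserving tightness. Hence $\alpha_{uo}=0$.

It follows that $\alpha$ vanishes on every non-main arc of a basic tree, and that the hypotheses of Lemma 2 hold. Subtracting $\lambda(a,b)$, we may assume that $\beta=0$ and that $\alpha$ vanishes on $M$ and on all arcs with $a_{ij}=0$. For each remaining arc, we give a tight tree satisfying (2) in which it is the only untreated arc.

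- For $u,t\in T$ with $f_t(u)=w_t$, take $Y_2(\sigma,u)$ with the single optional move of $t$.
- For an arc $(p_k,j)$ in the first line of (5), start with the path $p_0,\dots,p_k,j$ and extend it to $o$ as follows. If $j\ne o$ is a relay, use $(j,o)$. If $j$ is a source, use $j,\sigma',o$. If $j=p_l$, use $p_l,\dots,r,\sigma,\sigma',o$. All added arcs have coefficient zero, and $o$ has depth at most $H-1$. Attach all other nodes to $o$.

Thus $\alpha=0$. The original equation is a combination of (1), (2) and $a^Tx=b$, which proves the assertions for $P^1(n,H)$.

Moving $j_1$ to the root in $Y_0$ gives a tight tree with two root arcs. If the equation holds for all tight trees, its multiplier on (2) must therefore be zero. This proves the assertions for $P(n,H)$. ∎

## Appendix B: Proof of Theorem 7

We restrict the models to an acyclic set of arcs, on which edge values determine arc values.

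Use either the configuration of Theorem 4, or one from Theorem 2 with $m_{ij}<W$ for $i<j$ and $m_{ij}=W$ for $i>j$. Give each non-root node outside $T$ a *default* entering arc. These are the arcs of the path $p_0,\dots,r,\sigma,\sigma'$, the arcs $(\sigma,s)$ for the other sources, and the arcs $(\sigma',u)$ for the other non-terminal relays. All have coefficient zero in (5).

Let $A'$ consist of the main arcs and the default arcs. Order the nodes as follows: the path nodes, $\sigma$, the other sources, $\sigma'$, the other non-terminal relays, the testers, $T_0$ in increasing order, $y$, $z$. Every arc of $A'$ points forward. Let $R'$ be the polytope of solutions of $\mathcal R$ supported on $A'$.

*First, $R'\subseteq Q$.* For an arc vector $x$, let $\bar x$ be the edge vector obtained by adding opposite arcs. Take $x\in R'$. There is an $x^*\in Q$ with $\bar x^*\le\bar x$. Otherwise a nonnegative cost vector would strictly separate $\bar x$ from the polyhedron $\{\bar v:v\in Q\}+\mathbb R^E_+$, and a small positive perturbation would contradict the hypothesis on $\mathcal R$.

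The cut around all copies of a node shows that $x^*$ has indegree at least 1 at each non-root node. The entries of $\bar x$ add up to $n$. Hence $\bar x^*=\bar x$, and $x^*$ satisfies (1).

For any initial segment $V'$ of the order, the edges inside $V'$ have total value $|V'|-1$ under $\bar x$. By (1), no arc in the support of $x^*$ enters $V'$. So $x^*$ has no backward arcs, and $x^*=x$.

*Second, $a^Tx\ge b$ defines a facet of $R'$.* It is valid by the first step. For a basic tree $Y$, form $\hat Y$ by keeping its main arcs and giving every other node its default arc. In $\hat Y$ the node $\sigma$ has depth $H-2$ and $\sigma'$ has depth $H-1$. Nodes entered by retained main arcs keep their depths. Thus $\hat Y$ is a tight tree contained in $A'$.

Suppose that $\alpha\in\mathbb R^{A'}$ has value $\beta$ on all tight trees in $A'$. Using (1), make it vanish on the default arcs and on the arcs $(o,t)$. For $s\ne\sigma$, moving $s'$ to $s$ in $\hat Y_1(\sigma)$ gives another tight tree, so $\alpha_{ss'}=0$. Also $\alpha(Y\cap M)=\alpha(\hat Y)=\beta$ for every basic tree $Y$. Lemma 2 gives $(\alpha,\beta)=\lambda(a,b)$ on $A'$. Moving $o$ to $\sigma$ in $\hat Y_1(\sigma)$ gives a tree in $A'$ that is not tight. All these trees lie in $R'$, which proves the claim.

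Some inequality of $\mathcal R$ must define this facet of $R'$. On $A'$ it is a positive multiple of $a$ plus a combination of (1), so it has the same ratios (7) on arcs of $A'$.

For the configuration of Theorem 4, the three arcs used in its proof are main arcs. This gives the bound on coefficients. For the configurations from Theorem 2, the set $A'$ is the same for all $W^{N(N-1)/2}$ choices of the matrix, and the ratios recover the matrix. Different matrices therefore need different inequalities. Choosing $N$ and $W$ as in Theorem 3 gives $\nu^{(1/2-o(1))\nu^2}$ of them. ∎

## References

1. Alon, N., Vũ, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A **79**, 133–160 (1997)
2. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
3. Amit, A., Linial, N.: Random lifts of graphs: edge expansion. Combin. Probab. Comput. **15**, 317–332 (2006)
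4. Bárány, I., Pór, A.: On 0-1 polytopes with many facets. Adv. Math. **161**, 209–228 (2001)
5. Castillo, F., Ferroni, L.: Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247 (2026)
6. Dahl, G.: The 2-hop spanning tree problem. Oper. Res. Lett. **23**, 21–26 (1998)
7. Dahl, G.: Notes on polyhedra associated with hop-constrained paths. Oper. Res. Lett. **25**, 97–100 (1999)
8. Dahl, G., Flatberg, T., Foldnes, N., Gouveia, L.: The jump formulation for the hop-constrained minimum spanning tree problem. Tech. Rep. CIO 5, University of Lisbon (2004)
9. Dahl, G., Gouveia, L., Requejo, C.: On formulations and methods for the hop-constrained minimum spanning tree problem. In: Handbook of Optimization in Telecommunications, pp. 493–515. Springer (2006)
10. Friedland, O.: A log-free lower bound for the number of facets of 0/1-polytopes. arXiv:2608.17127 (2026)
11. Gatzouras, D., Giannopoulos, A., Markoulakis, N.: Lower bound for the maximal number of facets of a 0/1 polytope. Discrete Comput. Geom. **34**, 331–349 (2005)
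12. Gouveia, L.: Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. INFORMS J. Comput. **10**, 180–188 (1998)
13. Gouveia, L., Leitner, M., Ljubić, I.: A polyhedral study of the diameter constrained minimum spanning tree problem. Discrete Appl. Math. **285**, 364–379 (2020)
14. Gouveia, L., Simonetti, L., Uchoa, E.: Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. Math. Program. **128**, 123–148 (2011)
15. Grötschel, M., Stephan, R.: Characterization of facets of the hop constrained chain polytope via dynamic programming. Discrete Appl. Math. **162**, 229–246 (2014)
16. Hershkowitz, D.E., Huang, R.Z.: Planar length-constrained minimum spanning trees. arXiv:2510.09002 (2025)
17. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: Proc. 26th ACM Symposium on Theory of Computing, pp. 734–740 (1994)
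18. Ziegler, G.M.: Lectures on 0/1-polytopes. In: Polytopes: Combinatorics and Computation, DMV Seminar 29, pp. 1–41. Birkhäuser (2000)
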